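# Bounded Sharing of Raw Data Saves Only a Constant Factor of Communication in Distributed Gaussian Sparse Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Some distributed sparse learning algorithms exchange only estimates, while others also pass observations and measurement matrices between neighbors. We bound what the second option can buy, even when it is free. Consider $L$ nodes, each with at least $\log L$ noisy Gaussian measurements of a sparse $N$-vector. The goal is the accuracy of an oracle that knows the support and holds the data of $G$ nodes. Each transmitted bit may depend on all earlier bits and on the raw data of $m$ adaptively chosen nodes, and each node is pooled with at most $\Delta$ nodes in total. For nontrivial targets with $G\gtrsim\Delta^2\log L$, we prove that $\Omega(NG/(m\Delta))$ bits are necessary. For one-shot protocols and $G\gtrsim m^2\log L$, we prove $\Omega(NG/m^2)$ with no restriction on $\Delta$. When the sparsity is polylogarithmically smaller than $N$, $G\lesssim L/\log^3N$, and the signal norm is at most the noise level, a greedy algorithm uses $O(NG)$ broadcast bits without any sharing. In this range, bounded sharing therefore saves only a constant factor. The main tool is a distributed data processing inequality for overlapping data.**

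## I. Introduction

Network greedy pursuit (NGP) [1] was designed to exchange only sparse estimates. Its competitor DiHaT [2] also exchanges observations and measurement matrices. Zaki et al. [1] compare the two by simulation and find that the cheaper exchange loses nothing. This suggests a general question. If neighbors could read each other's raw data at no cost, could a large network then approach the pooled accuracy with a few short messages?

Known lower bounds do not answer this, because they require the nodes to hold independent data. Two obvious reductions to that case fail. Merging the nodes that share data merges the whole of a connected network. Keeping only well separated nodes, and disclosing the remaining data, discloses the signal.

We show that the answer is no. The model and its standing assumptions (A) are given in Section I-B. The contributions are as follows:

1) We prove a distributed data processing inequality for overlapping data. It allows unlimited interaction and adaptively chosen sharing, and its constant does not depend on the size of the network (Theorem 2).
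2) We deduce that a cooperation gain $G\gtrsim\Delta^2\log L$ costs $\Omega(NG/(m\Delta))$ bits. For one-shot protocols with arbitrary overlap, a gain $G\gtrsim m^2\log L$ costs $\Omega(NG/m^2)$ bits (Theorem 3).
3) We give a greedy algorithm that, in the parameter range of Theorem 1, matches the interactive bound up to a constant when $\Delta$ is bounded. On rings and tori, we also obtain the exact order of the saving as a function of the sharing radius (Section III-C).

### A. Relation to Prior Work

Communication lower bounds for distributed estimation were developed in [3]–[7]. The closest result is the distributed data processing inequality of Braverman et al. [6]. It treats sparse means and sparse regression under unlimited interaction. Its proof uses the cut-and-paste property, which is lost when several machines hold the same sample. Theorem 3 extends this tradeoff to overlapping data. We know of no earlier lower bound linear in $N$ for interactive sparse estimation in that setting. Greedy schemes with short messages succeed when the nonzero entries are large enough [8]. The topology-dependent bounds of [9]–[11] concern other tasks and limit the bandwidth of every link.

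In communication complexity, overlapping inputs appear in the number-on-forehead model and in bounded collusion protocols [12], [13]. Our protocols are of the latter kind. Discrepancy methods for overlapping inputs give, for example, a bound of order $\sqrt N$ for randomized set disjointness [14]. We instead exploit the weakness of the signal at each node.

Several ingredients have precedents. Splitting a distribution into a common part and a rare informative part is Doeblin's device, used for privacy in [15]. Decoupling by subcritical percolation is familiar from [16]. Tabulating simultaneous messages over several choices of the inputs follows [17], and the last step of our one-shot proof is the usual information contraction for correlated pairs, as in [18]. The algorithm is an adaptation of distilled sensing [19]. The new results are the lower bounds.

### B. System Model, notations and preliminaries

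Node $l\in\{1,\dots,L\}$ holds $X_l=(\mathbf A_l,\mathbf y_l)$, where
$$\mathbf y_l=\mathbf A_l\mathbf x+\mathbf e_l .$$
The entries of $\mathbf A_l\in\mathbb R^{M\times N}$ are $\mathcal N(0,1)$, those of $\mathbf e_l$ are $\mathcal N(0,\sigma^2)$, and all are independent. The signal satisfies $\|\mathbf x\|_0\le s$ and $\|\mathbf x\|\le\sigma$. Our lower bounds remain true for larger signal classes and when some nodes have fewer than $M$ measurements.

A *protocol* broadcasts a transcript $\Pi=(\Pi_1,\dots,\Pi_B)$ of bits. At step $b$, the earlier bits determine a *coalition* $\mathcal S_b$ of at most $m$ nodes and a Boolean function of their data. The value of that function is $\Pi_b$. The estimate $\hat{\mathbf x}$ is a function of $\Pi$. Shared randomness is allowed, and computation is unrestricted.

Two nodes are *partners* if they belong to a common coalition, and every node is its own partner. The protocol has *overlap* $\Delta$ if, along every transcript, each node has at most $\Delta$ partners. It is *one-shot* if the coalitions and functions do not depend on earlier bits. The case $m=\Delta=1$ is the usual model without sharing.

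A protocol has *gain* $G$ if, for every admissible $\mathbf x$,
$$\Pr\Big(\|\hat{\mathbf x}-\mathbf x\|^2\le\frac{s\sigma^2}{MG}\Big)\ge\frac34 .$$
This is the order of the error of least squares on the true support with the data of $G$ nodes. We assume
$$L\ge3,\qquad N\ge2s,\qquad M\ge\log L,\qquad MG\ge20s. \tag{A}$$
The last condition excludes only nearly trivial targets, since the zero estimate has gain $s/M$.

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $P^\Pi$ for the law of the transcript under $P$, KL for relative entropy, TV for total variation distance, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

We use two standard facts. First, in a graph of maximum degree at most $\Delta$, a given vertex lies in at most $(e\Delta)^{k-1}$ connected sets of size $k$ [20]. The second is the following.

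**Lemma 1:** Let $f_1,\dots,f_n$ be independent and centered under $P$, with $\|f_i\|_{\psi_2}\le v$. For every law $P'$,
$$\sum_i(\mathbb E_{P'}f_i)^2\le Cv^2\,\mathrm{KL}(P'\|P).$$

*Proof:* The Donsker–Varadhan inequality gives $\sum_i\lambda_i\mathbb E_{P'}f_i\le \mathrm{KL}(P'\|P)+Cv^2\sum_i\lambda_i^2$ for all real $\lambda_i$. Optimize over the $\lambda_i$. ∎

Section II contains the algorithm and the theorems. Section III applies them to networks, and Section IV concludes.

## II. Distributed Algorithm and Its Optimality

Call a nonempty family of $m$-element sets of nodes *balanced* if it covers all nodes equally often. Examples are the singletons, and the row supports of a doubly stochastic matrix with entries in $\{0,1/m\}$.

Put $m'=\lceil m/2\rceil$. While at least half of the nodes are unused, averaging shows that some member of a balanced family contains $m'$ unused nodes. We can therefore select at least $L/(2m')$ disjoint *groups* of $m'$ nodes, each inside a member of the family. Set
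$$p=\Big\lceil\frac{576G}{m'}\Big\rceil,\qquad \delta=\frac{\sigma}{\sqrt{m'M}},\qquad \nu=\frac{2\delta}{\sqrt p},\qquad J=\lceil\log_4(N/s)\rceil .$$

A group with stacked data $(\mathbf A,\mathbf y)$ *reports* on coordinate $i$ as follows. It rounds $(\mathbf A^t\mathbf y)_i/(m'M)$ randomly and without bias to an adjacent multiple $q\delta$ of $\delta$. It then sends the integer $q$ in a prefix code of length $O(\log(2+|q|))$.

**Algorithm 1** Greedy pruning

> *Initialization:* $\mathcal I_0\leftarrow\{1,\dots,N\}$
>
> *Iteration:* for $k=1,\dots,J$
> 1. $pk^2$ unused groups report on every $i\in\mathcal I_{k-1}$.
> 2. $\bar z_{k,i}\leftarrow$ the average of these reports on $i$.
> 3. $\mathcal I_k\leftarrow\{i\in\mathcal I_{k-1}:|\bar z_{k,i}|>2\nu\}$.
>
> *Final output:* $p$ unused groups report on $\mathcal I_J$. The estimate is their average on $\mathcal I_J$ and zero elsewhere.

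**Theorem 1:** Suppose $m\le G\le cL/\log^3N$ and $s\log^3N\log(2mM)\le N$. For every balanced family, Algorithm 1, stopped after $CNG/m$ bits, has gain $G$.

*Proof:* The algorithm uses at most $CpJ^3\le L/(2m')$ groups. Before rounding, a report has mean $x_i$ and variance $(\sigma^2+\|\mathbf x\|^2+x_i^2)/(m'M)\le3\delta^2$. After rounding, its variance is at most $4\delta^2$. Hence $\bar z_{k,i}$ has variance at most $\nu^2/k^2$.

By Chebyshev's inequality, a zero coordinate survives each iteration with probability at most $1/4$. Thus $\mathbb E|\mathcal I_J|\le2s$, and the surviving coordinates contribute at most $2s\nu^2$ to the expected squared error.

A discarded coordinate with $|x_i|\le4\nu$ contributes at most $16\nu^2$. A coordinate with $|x_i|>4\nu$ is discarded with probability at most $\sum_k4\nu^2/(k^2x_i^2)\le7\nu^2/x_i^2$. Consequently
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le18s\nu^2\le\frac{s\sigma^2}{8MG}.$$

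The expected length of a report is $O(1)$ if $x_i=0$, and $O(\log(2mM))$ otherwise. The expected number of bits is therefore at most
$$Cp\sum_{k=1}^{J+1}k^2\big(4^{1-k}N+s\log(2mM)\big)\le CNG/m .$$
Stop at eight times this bound. Markov's inequality, applied to the error and to the length, bounds the failure probability by $1/4$. ∎

**Main result:** We now bound what any protocol can learn about a weak change in an unknown coordinate. The statement is not specific to regression.

Under a reference law $Q$, let $X_l=(U_l,Z_{l,1},\dots,Z_{l,n})$, with all components at all nodes independent. Let $\xi_{l,i}$ be a function of $(U_l,Z_{l,i})$ such that, conditionally on every value of $U_l$,
$$\mathbb E_Q\,\xi_{l,i}=0,\qquad \|\xi_{l,i}\|_{\psi_2}\le\epsilon,\qquad |\xi_{l,i}|\le\gamma. \tag{1}$$
Let $P_i$ have density $\prod_l(1+\xi_{l,i})$ with respect to $Q$.

**Theorem 2:**

(a) Let $\mathcal W$ be a fixed set of nodes, possibly empty. Suppose that the protocol has overlap $\Delta$ when the nodes of $\mathcal W$ are ignored. If $\gamma\le1/(8000\Delta)$, then
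$$\frac1n\sum_{i=1}^n\mathrm{KL}(Q^\Pi\|P_i^\Pi)\le C\epsilon^2\Big(|\mathcal W|+\frac{m\Delta B}{n}\Big).$$

(b) Suppose that the protocol is one-shot, with arbitrary overlap. If $\gamma\le1/(2m)$, then
$$\frac1n\sum_{i=1}^n\mathrm{KL}(P_i^\Pi\|Q^\Pi)\le C\epsilon^2\,\frac{m^2B}{n}.$$

By convexity of relative entropy, it suffices to treat deterministic protocols.

*Proof of (a):* The idea is that a weak signal at every node has exactly the same law as a stronger signal at a sparse random set of nodes. The other nodes can then be disclosed. All expectations below are under $Q$.

*Step 1: Thinning.* Put $\eta=1/(4000\Delta)$ and $\kappa=\epsilon/\eta$. Let $\mathcal T$ contain each node outside $\mathcal W$ independently with probability $\eta$.

Extend $Q$ by making $\mathcal T$ independent of the data. Extend $P_i$ by giving $\mathcal T$ the same law, and giving the data the conditional density
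$$\prod_{l\in\mathcal W}(1+\xi_{l,i})\prod_{l\in\mathcal T}(1+\xi_{l,i}/\eta).$$
Since $(1-\eta)+\eta(1+\xi/\eta)=1+\xi$, the law of the data is still $P_i$. Every factor lies in $[1/2,3/2]$.

Let $\mathcal F_b$ be generated by $\mathcal T$, all $U_l$, all $X_l$ with $l\notin\mathcal T$, and $\Pi_1,\dots,\Pi_b$.

*Step 2: Clusters.* At time $b$, join two nodes of $\mathcal T$ if they lie together in one of $\mathcal S_1,\dots,\mathcal S_b$. Call the connected components *clusters*.

Fix the variables that generate $\mathcal F_b$. Each observed bit then constrains the data of at most one cluster. The clusters are therefore conditionally independent. A cluster $\mathcal K$ has its prior law, given the $U_l$, conditioned on a set $\mathcal A_{\mathcal K,b}$.

Let $\zeta_b$ be minus the logarithm of the conditional probability, given $\mathcal F_{b-1}$, of the observed value of $\Pi_b$. Induction on $b$ shows that the prior probability of $\mathcal A_{\mathcal K,b}$ is $e^{-\Gamma_{\mathcal K,b}}$, where
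$$\Gamma_{\mathcal K,b}=\sum_{b'\le b:\ \mathcal S_{b'}\cap\mathcal K\ne\emptyset}\zeta_{b'}. \tag{2}$$
Thus $\Gamma_{\mathcal K,b}$ is the relative entropy of the conditional law of the cluster from its prior.

Define
$$\Lambda_{\mathcal K,i}=\prod_{l\in\mathcal K}(1+\xi_{l,i}/\eta),\qquad R_{\mathcal K,b,i}=\mathbb E[\Lambda_{\mathcal K,i}\mid\mathcal F_b].$$
Under the prior, the variables $\Lambda_{\mathcal K,i}-1$ are centered and independent across $i$. Telescoping the product bounds their $\psi_2$ norms by $|\mathcal K|(3/2)^{|\mathcal K|}\kappa\le3^{|\mathcal K|}\kappa$. Lemma 1 gives, almost surely,
$$\sum_i(R_{\mathcal K,b,i}-1)^2\le C\kappa^2\,9^{|\mathcal K|}\,\Gamma_{\mathcal K,b}. \tag{3}$$

*Step 3: The likelihood ratio.* On $\mathcal F_B$, the density of $P_i$ with respect to $Q$ is
$$\prod_{l\in\mathcal W}(1+\xi_{l,i})\prod_{\mathcal K}R_{\mathcal K,B,i}.$$
Put $Y_{b,i}=\sum_{\mathcal K}(R_{\mathcal K,b,i}-1)$, where the sum is over the clusters at time $b$. Then $Y_{0,i}=0$.

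We use $-\log r\le1-r+(r-1)^2/r$ and $R_{\mathcal K,B,i}\ge2^{-|\mathcal K|}$. Together with the ordinary data processing inequality and (1), these give
$$\mathrm{KL}(Q^\Pi\|P_i^\Pi)\le C\epsilon^2|\mathcal W|-\mathbb EY_{B,i}+\mathbb E\sum_{\mathcal K}2^{|\mathcal K|}(R_{\mathcal K,B,i}-1)^2. \tag{4}$$

*Step 4: Adaptive mergers.* The process $Y_{b,i}$ has a drift only when clusters merge. Suppose that $\mathcal S_b$ meets $r$ of the clusters present at time $b-1$, and write $R_1,\dots,R_r$ for their values of $R_{\cdot,b-1,i}$. The coalition $\mathcal S_b$ is $\mathcal F_{b-1}$-measurable. By conditional independence,
$$\begin{aligned}\mathbb E[Y_{b,i}-Y_{b-1,i}\mid\mathcal F_{b-1}]&=\prod_jR_j-1-\sum_j(R_j-1)\\&=\sum_{j<j'}(R_j-1)(R_{j'}-1)\prod_{j''<j}R_{j''}.\end{aligned}$$

We bound these terms along each history. Let $\mathcal K$ be the final cluster that contains the merging clusters. The last product is at most $(3/2)^{|\mathcal K|}$. By (2), $\Gamma$ can only increase as a cluster grows. The Cauchy–Schwarz inequality and (3) therefore give, for each pair $j<j'$,
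$$\sum_i|R_j-1|\,|R_{j'}-1|\le C\kappa^2\,9^{|\mathcal K|}\,\Gamma_{\mathcal K,B}.$$
Over the whole protocol, at most $\binom{|\mathcal K|}2\le2^{|\mathcal K|}$ such pairs occur inside $\mathcal K$, because two nodes are first united only once.

Summing the drifts, and applying (3) to the last term of (4), we obtain
$$\sum_i\mathrm{KL}(Q^\Pi\|P_i^\Pi)\le Cn\epsilon^2|\mathcal W|+C\kappa^2\,\mathbb E\sum_{\mathcal K}27^{|\mathcal K|}\Gamma_{\mathcal K,B}. \tag{5}$$

*Step 5: The clusters are small.* Write $\mathcal K(l)$ for the final cluster of $l\in\mathcal T$. By (2) and $2uv\le u^2+v^2$,
$$\sum_{\mathcal K}27^{|\mathcal K|}\Gamma_{\mathcal K,B}\le\frac12\sum_{b=1}^B\ \sum_{l\in\mathcal S_b\cap\mathcal T}\big(729^{|\mathcal K(l)|}+\zeta_b^2\big).$$

Under $Q$, the set $\mathcal T$ is independent of $\Pi$. Given $\Pi$, it is thus an independent sample from the vertices of a fixed graph of maximum degree at most $\Delta$. Since $729e\Delta\eta<1/2$,
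$$\mathbb E\big[\mathbf 1_{\{l\in\mathcal T\}}729^{|\mathcal K(l)|}\mid\Pi\big]\le\sum_{k\ge1}(e\Delta)^{k-1}(729\eta)^k\le1458\,\eta .$$

Because $\Pi_b$ is binary, $\mathbb E[\zeta_b^2\mid\mathcal F_{b-1}]\le2\max_{0<q\le1}q\log^2q<2$. Also, $\mathcal S_b\cap\mathcal T$ is $\mathcal F_{b-1}$-measurable and has expected size at most $\eta m$.

The expectation in (5) is therefore at most $C\eta mB$. Since $\kappa^2\eta=4000\Delta\epsilon^2$, this proves (a). ∎

*Proof of (b):* Here the thinned nodes may form one large cluster. We give each of them two candidate data sets, and let the signal affect only the choice between the two.

Put $\eta=1/m$, and let $\mathcal T$ contain each node independently with probability $\eta$. Draw the data from $Q$. For each $l\in\mathcal T$, replace $(Z_{l,i})_i$ by two independent copies $(Z^+_{l,i})_i$ and $(Z^-_{l,i})_i$, keeping the same $U_l$. Define
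$$V_{l,i}=(Z^+_{l,i},Z^-_{l,i}),\qquad d_{l,i}=(\xi^+_{l,i}-\xi^-_{l,i})/\eta\in[-1,1].$$

Node $l\in\mathcal T$ receives the copy indexed by a sign $\omega_l$. If the signs are independent and fair, the data have law $Q$. In experiment $i$, let the signs instead be conditionally independent with means $d_{l,i}$. Averaging over the rejected copy shows that the selected copy has density $1+\xi_{l,i}/\eta$. Averaging over $\mathcal T$ then gives exactly $P_i$.

Let the table $\Theta$ list, for every $b$, the value of bit $b$ under all $2^{|\mathcal S_b\cap\mathcal T|}$ choices of copies. Its length is determined by $\mathcal T$ and has expectation at most
$$B(1+\eta)^m\le eB.$$
The law of $\mathcal G=(\mathcal T,U,\Theta)$ is the same in all experiments, and $\Pi$ is a function of $(\mathcal G,\omega)$.

A sign with mean $a$ has relative entropy at most $a^2$ from a fair sign. The chain rule, in experiment $i$, gives
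$$\mathrm{KL}(P_i^\Pi\|Q^\Pi)\le\mathbb E\sum_{l\in\mathcal T}\big(\mathbb E[d_{l,i}\mid\mathcal G,\omega_{<l}]\big)^2\le\mathbb E\sum_{l\in\mathcal T}\big(\mathbb E[d_{l,i}\mid\mathcal G,V_{<l,i}]\big)^2 .$$
The second inequality is Jensen's. It applies because $\omega_{<l}$ is generated from $(\mathcal T,U,V_{<l,i})$ with independent randomness.

Given $(\mathcal T,U,V_{<l,i})$, the variable $d_{l,i}$ is centered and has $\psi_2$ norm at most $2m\epsilon$. Lemma 1 and the chain rule for mutual information bound the last sum by
$$Cm^2\epsilon^2\,I\big((V_{l,i})_{l\in\mathcal T};\Theta\mid\mathcal T,U\big).$$
The arrays $(V_{l,i})_{l\in\mathcal T}$ are conditionally independent across $i$. These informations therefore sum to at most the entropy of $\Theta$ given $\mathcal T$, which is at most $eB\log2$. ∎

We now return to sparse learning.

**Theorem 3:** Assume (A), and consider a $B$-bit protocol with coalitions of size at most $m$ and gain $G$.

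(a) Suppose that it has overlap $\Delta$, possibly after ignoring a fixed set of at most $cG$ nodes. If $G\ge C\Delta^2\log L$, then
$$B\ge c\,\frac{NG}{m\Delta}.$$

(b) Suppose that it is one-shot. If $G\ge Cm^2\log L$, then
$$B\ge c\,\frac{NG}{m^2}.$$

Both bounds hold even if the transcript determines only the signs of the entries of $\hat{\mathbf x}$.

*Proof:* Put $\mu^2=20\sigma^2/(MG)$. Draw $\mathbf x$ with a uniformly random support of size $s$ and independent fair entries $\pm\mu$ on it. By (A), $\|\mathbf x\|\le\sigma$.

Each wrong sign on the support contributes at least $\mu^2$ to the squared error, where zero is given the sign $+$. A successful estimate thus has at most $s/20$ wrong signs. For a uniformly chosen support index $i$, it follows that
$$\Pr(\operatorname{sgn}\hat x_i\ne\operatorname{sgn}x_i)\le\tfrac14+\tfrac1{20}=0.3. \tag{6}$$

*The reference law.* Condition on the vector $\mathbf x'$ obtained by setting entry $i$ to zero. Then $i$ is uniform among $n=N-s+1\ge N/2$ indices, and $x_i=\theta\mu$ for an independent fair sign $\theta$. Put
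$$\mathbf u_l=(\mathbf y_l-\mathbf A_l\mathbf x')/\sqrt{\sigma^2+\mu^2}.$$
Let $U_l$ consist of $\mathbf u_l$ and the columns of $\mathbf A_l$ on the support of $\mathbf x'$. Let the $Z_{l,j}$ be the other $n$ columns. Under $Q$, all of these vectors are independent and standard Gaussian. This law depends on neither $i$ nor $\theta$.

The true law $P^*_{i,\theta}$ differs from $Q$ only in that, given $\mathbf u=\mathbf u_l$, the column $\mathbf z=Z_{l,i}$ is $\mathcal N(\rho\mathbf u,(1-\rho^2)\mathbf I)$. Here $\rho=\theta\mu/\sqrt{\sigma^2+\mu^2}$, so $M\rho^2\le20/G$. The likelihood ratio $\Lambda$ at one node satisfies $\mathbb E_Q[\Lambda\mid\mathbf u]=1$ and
$$\log\Lambda=-\frac M2\log(1-\rho^2)+\frac{2\rho\,\mathbf z^t\mathbf u-\rho^2(\|\mathbf z\|^2+\|\mathbf u\|^2)}{2(1-\rho^2)}.$$

*Truncation.* Let $g=\mathbf z^t\mathbf u/\|\mathbf u\|$. Given $\mathbf u$, it is $\mathcal N(0,1)$ under $Q$ and $\mathcal N(\rho\|\mathbf u\|,1-\rho^2)$ under the true law. Define
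$$\Omega=\big\{\|\mathbf z\|^2\le C_0M,\ \ \|\mathbf u\|^2\le C_0M,\ \ |g|\le C_0\sqrt{\log L}\big\}.$$
Since $M\ge\log L$ and $G\ge C\log L$, an absolute constant $C_0$ makes the probability of $\Omega^c$ at most $1/(100L)$ under both laws.

On $\Omega$ we have $|\log\Lambda|\le C(1+|g|)/\sqrt G\le1$. Hence $|\Lambda-1|\le C(1+|g|)/\sqrt G$ there. The function
$$\xi_{l,i}=(\Lambda-1)\mathbf 1_\Omega-\mathbb E_Q[(\Lambda-1)\mathbf 1_\Omega\mid\mathbf u]$$
therefore satisfies (1) with $\epsilon=C/\sqrt G$ and $\gamma=C\sqrt{(\log L)/G}$. Moreover,
$$\mathbb E_Q|\Lambda-1-\xi_{l,i}|\le2\,\mathbb E_Q\big[|\Lambda-1|\mathbf 1_{\Omega^c}\big]\le\frac{0.04}{L}.$$
Summing over the nodes gives $\mathrm{TV}(P^*_{i,\theta},P_i)\le0.02$.

*The contradiction.* The assumed lower bounds on $G$ give the conditions on $\gamma$ in Theorem 2. Suppose that the asserted bound on $B$ fails, with $c$ small enough. For every $\mathbf x'$ and $\theta$, the average relative entropy in Theorem 2 is then at most $0.01$. By Pinsker's and Jensen's inequalities,
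$$\frac1n\sum_i\mathrm{TV}\big((P^*_{i,\theta})^\Pi,Q^\Pi\big)\le0.02+\sqrt{0.005}<0.1 .$$
Under $Q$, the sign of $\hat x_i$ differs from the independent sign $\theta$ with probability $1/2$. The true error probability is thus at least $0.4$, which contradicts (6). ∎

**Corollary 1:** Assume (A), $s\log^3N\log(2M)\le N$, and $C\Delta^2\log L\le G\le cL/\log^3N$. The least number of bits with which a protocol of overlap $\Delta$ attains gain $G$ lies between $cNG/\Delta^2$ and $CNG$. The upper bound is attained without sharing.

*Proof:* Coalitions have size at most $\Delta$. Apply Theorem 3(a), and Theorem 1 with singletons. ∎

A polynomial lower bound survives even with both unlimited interaction and unlimited overlap.

**Corollary 2:** Assume (A) and $G\ge C\log L$. Suppose that the sequence of coalitions, each of size at most $m$, is fixed in advance, while the transmitted functions are adaptive. Then gain $G$ requires
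$$B\ge\frac{cG}{m^2}\min\Big\{\sqrt N,\ \sqrt{G/\log L}\Big\}.$$

*Proof:* Let $c_1$ and $C_1$ be the constants of Theorem 3(a), and take $C\ge4C_1$. Put $a=m^2B/(c_1G)$ and $\Delta=\max\{1,\lceil a\rceil\}$. The coalitions contain at most $m^2B$ ordered pairs of nodes. Hence at most $c_1G$ nodes have more than $\Delta$ partners, and we ignore those nodes.

If $G<C_1\Delta^2\log L$, then $\Delta>2$, and $a\ge\Delta/2\ge c\sqrt{G/\log L}$. Otherwise, Theorem 3(a) gives $m\Delta B\ge c_1NG$. For $\Delta=1$ this suffices. For $\Delta\ge2$ we have $\Delta\le2a$, so $B^2\ge cNG^2/m^3$. ∎

*Remark:* The condition $\|\mathbf x\|\le\sigma$ restricts only Theorem 1. If an $s$-sparse estimate within distance $\sigma$ of $\mathbf x$ has been broadcast from separate data, Algorithm 1 applies to the residual with sparsity $2s$.

## III. Examples and Discussion

### A. Network Setup

Take any network matrix $\mathbf H$, and ignore the directions of its links. Let $v(t)$ be the largest number of nodes within $t$ hops of a node.

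Allow an algorithm $t$ *free exchanges*, at any times. In a free exchange, every node passes everything it knows to its neighbors, including observations, matrices and real-valued gradients. All other messages are counted. They total $B$ bits, and their schedule is determined by the earlier counted bits. Quantized NGP has $t=0$, and each neighbor exchange of raw data in DiHaT can be treated as a free exchange.

Everything a node knows is a function of the counted bits and the data within $t$ hops. The algorithm is therefore a protocol with $m=v(t)$ and $\Delta=v(2t)$.

The estimate may remain at a single node. That node can append its $N$ signs to the transcript, and these bits are absorbed by increasing $C$. Under (A), Theorem 3(a) gives
$$B\ge\frac{cNG}{v(t)\,v(2t)}\qquad\text{whenever }G\ge C\,v(2t)^2\log L. \tag{7}$$

### B. Networks of bounded degree

For maximum degree $d$ we have $v(t)\le(d+1)^t$. Suppose that, as in NGP, each node broadcasts $O(s)$ indices and values per iteration, with $O(\log N)$ bits each. Then $k$ iterations use $B=O(kLs\log N)$ bits.

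The usual pooled error $s\sigma^2\log N/(ML)$ corresponds to $G=L/\log N$. If (A) holds and $L\ge C(d+1)^{4t}\log N\log L$, then (7) shows that reaching this error takes
$$k\ge\frac{cN}{(d+1)^{3t}\,s\log^2N}$$
iterations. This holds for every choice of weights and every local update rule. For fixed $d$ and $t$, exchanging raw data does not remove the nearly linear dependence on $N/s$.

### C. Influence of the sharing radius

Let $t\ge1$, and suppose that every ball of radius $2r$ is covered by $\lambda$ balls of radius $r$, for all $r>0$. Choose a maximal set of centers at pairwise distances greater than $t$. Assign each node to a center within distance $t$, and call the resulting sets cells.

Two cells that meet a common ball of radius $t$ have centers within distance $4t$. A ball of radius $4t$ contains at most $\lambda^3$ centers, since it is covered by $\lambda^3$ balls of radius $t/2$.

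Regard each cell as one node with $Mv(t)$ measurements, adding unused measurements and idle nodes as needed. The protocol then has coalition size and overlap at most $\lambda^3$, and gain $G/v(t)$. Under (A), Theorem 3(a) gives
$$B\ge\frac{cNG}{\lambda^6\,v(t)}\qquad\text{whenever }G\ge C\lambda^6v(t)\log L.$$

On a ring or a torus of fixed dimension, $\lambda$ is constant and the balls of radius $t$ form a balanced family. When the conditions of Theorem 1 also hold with $m=v(t)$, the optimal number of broadcast bits is
$$\Theta\big(NG/v(t)\big).$$
On these networks, overlapping neighborhoods are worth no more, up to a constant, than disjoint groups of the same size.

### D. What remains open

For general sharing patterns, we have not determined the dependence on $m$. A balanced pattern saves a factor of order $m$. Our lower bounds allow a saving of order $m\Delta$, or $m^2$ for one-shot protocols. With both unlimited interaction and unlimited overlap, we prove only Corollary 2. Finally, Theorem 1 counts each broadcast bit once, so relaying it over several hops has an additional cost. The lower bounds hold with or without that cost.

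## IV. Conclusion

We extended communication lower bounds for sparse learning from independent to overlapping data. The proof moves the signal onto a sparse random set of nodes, on which bounded overlap breaks into small clusters. In the Gaussian model and the parameter range of Corollary 1, a cooperation gain $G$ costs $\Theta(NG)$ bits, with or without bounded sharing of raw data. This remains true when the sharing is free and adaptively chosen.
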